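# A Sharp Limit for Denoising the IPW-Lasso with Depth-Limited Random Forests and Many Independent Covariates

Claude

*Autonomous unpublished manuscript*

## Abstract

The denoised IPW-Lasso of Guan, Fujita, Sueishi, and Yasui reduces the noise in an inverse-probability-weighted outcome by regressing it on a cross-fitted prediction, in practice a random forest. This paper determines how much noise that regression can remove, with one forest or several. We consider balanced experiments with bounded outcomes and $p$ independent covariates, and Breiman's forests whose depth $d$ and number $q$ of candidate covariates per split satisfy $dq=o(p)$. We impose conditions on the sample size and the number of trees, together with separation and nonsingularity conditions. Each forest then converges to a constant, so subtracting it does no more than center the outcome. Nevertheless, regression on centered forests with fixed, distinct values $q_1,\dots,q_L$ leaves asymptotically at most the fraction $\prod_l(1-1/q_l)^2$ of the variance that single splits can explain. An explicit experiment shows that this constant is best possible and that it governs the actual error of the optimally tuned Lasso. A version for decaying split gains allows $p$ to exceed the sample size $n$. With one forest, the original uncentered algorithm obtains the same improvement if $p\ll dq\sqrt n$ and loses all of it if $p\gg dq\sqrt n$.

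**Keywords**: Conditional Average Treatment Effect; Random Forests; Variance Reduction; Müntz Polynomials

## 1 Introduction

Treatment effects in randomized experiments are often small compared with the variation in baseline outcomes. The precision of an estimated conditional average treatment effect (CATE) then depends largely on how much of that variation can be removed.

Guan et al. (2025) proposed the denoised inverse probability weighting (DIPW) Lasso for this purpose. It regresses the IPW outcome on the weight and on the weight times a cross-fitted prediction, and then applies the Lasso to the residual. Their error bound depends on the learner through its $L_2$ limit, which must be nonconstant.

Their simulations suggest that the regression step matters in its own right. In a balanced experiment, the R-learner of Nie and Wager (2021) is the same procedure with the two regression coefficients fixed at zero and one. With identically configured forests, their Table 1 reports a root mean squared error of 1.02 for the R-learner and 0.84 for the DIPW-Lasso. This raises the question of how much the regression can gain, and how much more can be gained by adding further forests to it.

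The present study answers this question when each root-to-leaf path examines a vanishing fraction of the covariates. Let $S$ be the sum, over covariates, of the variance explained by the best single split. Under the assumptions of Sections 2 and 3, regression on centered forests with fixed, distinct candidate-set sizes $q_1,\dots,q_L$ removes asymptotically between

$$
\Big\{1-\prod_{l=1}^L\Big(1-\frac1{q_l}\Big)^2\Big\}S\qquad\text{and}\qquad S
$$

of the outcome variance. The first constant cannot be increased. The baseline need not be additive, smooth, or sparse, and at fixed depth a sample size $n\gg p\log p$ suffices. The R-learner removes no variance with any one of the same forests.

The formula shows how far additional forests can take the method. For a sequence of distinct values $q_l\ge2$, the worst-case fraction left over tends to zero as $L$ grows if and only if $\sum_l1/q_l=\infty$. The values $2,3,4$ leave $1/16$, whereas the grid $2,4,8,\dots$ leaves more than 8% however far it is continued.

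We also find that the original algorithm can be improved by subtracting the training-fold mean from the forest. With one forest and fixed $d$ and $q$, the uncentered algorithm removes no variance when $\sqrt n\ll p\ll n/\log n$, while the centered one retains the guarantee above.

Our results have several limitations. They require a balanced design, bounded outcomes, independent covariates, sufficiently many trees, population splits that are not nearly tied, and rescaled forests that are not collinear. They do not cover fully grown trees or $q$ proportional to $p$. The lower bounds concern these denoising procedures, not arbitrary estimators.

### 1.1 Related Literature

Linear recalibration of predictions is an established safeguard in experiments (Guo et al. 2021; Cohen and Fogarty 2024). Combining several predictions goes back at least to stacking (Breiman 1996). It has recently been studied for experiments by Ma, Wu, and Zhang (2026) and in "Denoised IPW" (2026). Aytug (2026) rescales attenuated causal forests by a fitted slope. Our aim is different: we compute the gain for a specific learner and determine its worst case.

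Consistency results for Breiman's (2001) forest include Scornet, Biau, and Vert (2015), Chi et al. (2022), and Klusowski and Tian (2024). They bound the error of the forest itself, which in our regime is asymptotically that of a constant. The difficulty of dense additive signals for trees is known from Tan, Agarwal, and Yu (2022).

The closest work concerns the shrinkage caused by feature subsampling. Mentch and Zhou (2020) and LeJeune, Javadi, and Baraniuk (2020) established it for ensembles of least squares fits. Chen et al. (2025) showed that randomized forward selection under an orthogonal design weights coefficients according to their ranks. Mei, Fan, and Lv (2024) derived risk expansions for population splitting rules in sparse linear models. Shrinkage and rank weighting are therefore known ideas. We establish them for bootstrapped trees with empirical splits and a general regression function, with an error smaller than the vanishing amplitude of the forest. To our knowledge, the sharp constant that follows is new.

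The product formula rests on the classical distance formula for Müntz systems (Borwein and Erdélyi 1995). To identify the worst case, we use a form of the minimum energy-delay property from signal processing (Oppenheim and Schafer 2010), which we prove directly.

### 1.2 Plan of Paper

Section 2 describes the experiment and the procedures. Section 3 derives their noise levels and the product bound. Section 4 constructs an experiment showing that the bound is sharp, and Section 5 concludes. Proofs are collected in the Appendix.

## 2 Methodology

### 2.1 Setup and Notation

The data $\{Y_i,T_i,X_i\}_{i=1}^n$ are independent and identically distributed, with $Y_i=Y_i(T_i)$ and $X_i\in\mathbb R^p$. Both $p$ and the distribution may depend on $n$.

**Assumption 2.1.** $T_i$ is Bernoulli$(1/2)$ and independent of $(X_i,Y_i(0),Y_i(1))$. Moreover, $|Y_i|\le1$, and $\tau(x)\equiv E[Y_i(1)-Y_i(0)\mid X_i=x]=x'\beta$.

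**Assumption 2.2.** The coordinates of $X_i$ are independent and bounded in absolute value by a constant $C$.

Let $W_i=4T_i-2$ be the IPW weight, and let $\mu(x)=E[Y_i\mid X_i=x]$. For functions of $x$, the symbols $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ refer to $L_2$ of the covariate distribution. For any $B\in L_2$,

$$
E\big[\{W_i(Y_i-B(X_i))-\tau(X_i)\}^2\big]=\sigma_0^2-4\big\{\operatorname{Var}\mu-\|\mu-B\|^2\big\},\tag{1}
$$

where $\sigma_0^2=4\operatorname{Var}Y_i-\|\tau\|^2$ is the noise variance after centering alone.

The *stump* $s_{j,z}$ is the projection of $\mu$ on the centered indicator of $\{x_j\le z\}$. The *gain* of covariate $j$ is $\Delta_j=\sup_z\|s_{j,z}\|^2$. For notation only, we label the covariates so that $\Delta_1\ge\dots\ge\Delta_p$, and we set

$$
S=\sum_{j=1}^p\Delta_j,\qquad r_j=1-\frac{j-1}{p}.
$$

Stumps in different covariates are orthogonal, so $S\le\operatorname{Var}\mu\le1$. With binary covariates, $S$ is the variance of the best linear approximation to $\mu$.

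### 2.2 Random Forests

A forest $\hat f$ averages $M$ trees, each fitted independently to a bootstrap resample of the training pairs $(X_i,Y_i)$. At each node of depth less than $d$, a tree draws $q$ of the $p$ covariates uniformly without replacement. Among splits $\{x_j\le z\}$ in those covariates, it selects one that most reduces the sum of squared errors. Leaves predict their resample means.

Ties are resolved by a fixed rule within each covariate and by a fixed order across covariates. If the selected split leaves one side without observations, the node passes unchanged to the next depth. We write

$$
h=dq/p .
$$

### 2.3 Denoising with Several Forests

Fix $K\ge2$ folds $I_1,\dots,I_K$ of equal size, and fix a number $L$ of forests. Forest $l$ has parameters $(q_l,d_l,M_l)$ and $h_l=d_lq_l/p$, with $q_1<\dots<q_L$. Let $\hat f_{k,l}$ be that forest trained outside $I_k$, and let $\bar Y_{-k}$ be the mean of its training outcomes. We compare three ways of forming fitted values $\hat B_i$, where $k$ denotes the fold containing $i$.

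* *Centered DIPW* regresses $Y_i$, over the whole sample, on a constant and $\hat f_{k,l}(X_i)-\bar Y_{-k}$, $l=1,\dots,L$.
* *Uncentered DIPW* regresses $Y_i$ on a constant and $\hat f_{k,l}(X_i)$, $l=1,\dots,L$.
* The *R-learner* takes $\hat B_i=\hat f_{k,l}(X_i)$ for one $l$.

Because $W_i^2=4$, uncentered DIPW with $L=1$ is exactly Algorithm 2 of Guan et al. (2025). In each case, $\hat\beta$ solves

$$
\min_b\Big\{\frac1{2n}\sum_{i=1}^n\big(W_i(Y_i-\hat B_i)-X_i'b\big)^2+\lambda\|b\|_1\Big\},\tag{2}
$$

and the prediction error is $\mathrm{PE}(\lambda)=n^{-1}\sum_i\{X_i'(\hat\beta-\beta)\}^2$.

## 3 Theoretical Results

We first identify the leading nonconstant term of a forest. We then derive the noise level of each procedure and its worst case.

### 3.1 Expansion of the Forest

**Assumption 3.1.** Each forest satisfies
$$
h\to0,\qquad \frac{d\,2^d\,p\log(np)}{qn}\to0,\qquad Mh\to\infty .
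$$

**Assumption 3.2.** Each $\Delta_j$ is attained by a stump $s_j$. Define
$$
N_j(\delta)=\#\{k:|\Delta_k-\Delta_j|\le\delta\Delta_j\},
$$
$$
D_j(\delta)=\sup\{\|s_{j,z}-s_j\|^2:\|s_{j,z}\|^2\ge(1-\delta)\Delta_j\},
$$
$$
\Omega_n(\delta)=\sum_{j=1}^p\Big[\Delta_j\min\Big\{1,\frac{q_L-1}{p-1}N_j(\delta)\Big\}+D_j(\delta)\Big].
$$
Then $\lim_{\delta\downarrow0}\limsup_n\Omega_n(\delta)=0$.

Assumption 3.2 says that an informative covariate rarely competes against one with nearly the same gain, and that its best split is well separated. For binary covariates, $D_j(\delta)=0$ whenever $\delta<1$. No restriction is placed on interactions in $\mu$.

**Proposition 3.1.** *Suppose that Assumptions 2.1, 2.2, 3.1, and 3.2 hold. Then each forest $\hat f$, with training mean $\bar Y$, satisfies*
$$
E\Big\|\frac{\hat f-\bar Y}{h}-F_q\Big\|\to0,\qquad\text{where }F_q=\sum_{j=1}^p r_j^{\,q-1}s_j .\tag{3}
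$$

In particular, $\hat f$ converges to a constant, and the nonsingularity condition of Guan et al. (2025, Assumption 3.4) fails. A regression is insensitive to the scale of its regressors, however, and can still use $F_q$.

### 3.2 Noise Level and Prediction Error

Let $\Phi=(1,F_{q_1},\dots,F_{q_L})'$. We say that a procedure has *noise level* $\sigma^2$ if there is a bounded nonrandom sequence of vectors $c$ such that

$$
\Big\|\frac1n\sum_{i=1}^nX_iW_i\big(\hat B_i-c'\Phi(X_i)\big)\Big\|_\infty=o_p\Big(\sqrt{\frac{\log p}{n}}\Big)\tag{4}
$$

and $u_i=W_i(Y_i-c'\Phi(X_i))-\tau(X_i)$ has variance $\sigma^2$. The noise level always gives an upper bound on the prediction error. Under the following condition it determines the error exactly.

**Condition E.** $X_i$ is uniform on $\{-1,1\}^p$, and $\beta$ has a single nonzero entry, whose value does not depend on $n$. Some set of $\lfloor p/\log p\rfloor$ covariates is independent of the vector formed by $Y_i$, $T_i$, and the other covariates.

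**Proposition 3.2.** *Under the assumptions of Proposition 3.1, suppose that one of the three procedures has noise level $\sigma^2$.*

*(a) For every $\epsilon>0$, with probability tending to one, $\mathrm{PE}(\lambda)\le4\lambda\|\beta\|_1$ for all $\lambda\ge(C\sigma+\epsilon)\sqrt{2\log p/n}$.*

*(b) If Condition E holds and $\liminf\sigma>0$, then*
$$
\inf_{\lambda>0}\mathrm{PE}(\lambda)=(2+o_p(1))\frac{\sigma^2\log p}{n}.
$$

For the regression we need nonsingularity only after rescaling.

**Assumption 3.3.** The smallest eigenvalue of $E[\Phi(X_i)\Phi(X_i)']$ is bounded away from zero.

Let $R$ be the variance of the projection of $\mu$ on the span of $\Phi$. Since $\langle s_j,\mu\rangle=\|s_j\|^2=\Delta_j$,

$$
R=S-\min_{c_1,\dots,c_L}\sum_{j=1}^p\Delta_j\Big(1-\sum_{l=1}^Lc_l\,r_j^{\,q_l-1}\Big)^2.\tag{5}
$$

**Theorem 3.3.** *Suppose that Assumptions 2.1, 2.2, and 3.1–3.3 hold.*

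*(a) Centered DIPW has noise level $\sigma_0^2-4R$.*

*(b) The R-learner has noise level $\sigma_0^2$.*

*(c) Uncentered DIPW has noise level $\sigma_0^2-4R$ if $\sqrt n\min_lh_l\to\infty$. If $L=1$ and $\sqrt n\,h_1\to0$, it has noise level $\sigma_0^2$.*

Because $R\le S$, interactions in $\mu$ remain in the noise even when the depth tends to infinity. The failure in (c) arises because the training means differ across folds by order $n^{-1/2}$. When $h$ is smaller than this, those differences dominate the regressor.

### 3.3 Worst-Case Gain

To treat fixed and growing $q_l$ together, let $\nu=\nu_n$ satisfy

$$
1\le\nu=o(p),\qquad\frac{q_l-1}{\nu}\to a_l,\qquad0\le a_1<\dots<a_L<\infty,\tag{6}
$$

and define

$$
w_j=r_j^\nu-r_{j+1}^\nu,\qquad\kappa=\prod_{l=1}^L\Big(\frac{a_l}{1+a_l}\Big)^2 .
$$

**Theorem 3.4.** *Suppose that (6) holds and that $\Delta_j/w_j$ is nonincreasing in $j$. Then the quantity in (5) satisfies*
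$$
R\ge(1-\kappa-o(1))\,S .
$$
*If $q_1,\dots,q_L$ are fixed, one may take $\nu=1$. The condition on the gains then holds automatically, and*
$$
\kappa=\prod_{l=1}^L\Big(1-\frac1{q_l}\Big)^2 .
$$

Thus, under the assumptions of both theorems, the bound of Proposition 3.2(a) holds for centered DIPW with $\sigma^2\le\sigma_0^2-4(1-\kappa)S+o(1)$.

For large $\nu$, the condition asks that the gains decay at least about as fast as $e^{-\nu j/p}$. This case includes the common choice $q\asymp\sqrt p$. At fixed depth, the sample size requirement is then $\sqrt p\log(np)=o(n)$, which permits $p\gg n$.

**Remark 3.1.** For one forest with fixed $q$, the corresponding $L_2$ guarantee needs neither Assumption 3.2 nor Assumption 3.3. Under Assumptions 2.1, 2.2, and 3.1 alone,
$$
\Big\|\mu-\bar Y-\frac{2q-1}{qh}(\hat f-\bar Y)\Big\|^2\le\operatorname{Var}\mu-\frac{2q-1}{q^2}\,S+o_p(1).
$$

## 4 A Least Favorable Experiment

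The unfavorable baselines have many weak covariates whose gains are similar but distinguishable. Greedy splitting then gives very unequal weights to covariates that deserve nearly equal ones.

Fix $\epsilon\in(0,1)$, and let $X_i$ be uniform on $\{-1,1\}^p$. Put $p'=p-\lfloor p/\log p\rfloor$. Define $\theta_j\in[0,\pi/2)$ by $\tan^2\theta_j=\epsilon w_j(1+\epsilon r_j^\nu)$ for $j\le p'$, and set $\theta_j=0$ otherwise. The potential outcomes are

$$
Y_i(t)=\tfrac12\sin(\theta'X_i)+\big(t-\tfrac12\big)X_{i1}.\tag{7}
$$

Here $\tau(x)=x_1$, and the oracle denoiser $\mu$ would remove all of the noise.

**Theorem 4.1.** *Suppose that Assumption 3.1 and (6) hold. The balanced experiment (7) satisfies Condition E and all assumptions of Theorems 3.3 and 3.4. Moreover,*
$$
\frac{S-R}{S}\to\kappa_\epsilon\in\Big[\frac{\kappa}{1+\epsilon},\ \kappa\Big],
$$
*and, with $b=\epsilon(1+\epsilon/2)$,*
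$$
\frac{\inf_\lambda\mathrm{PE}_{\text{centered DIPW}}(\lambda)}{\inf_\lambda\mathrm{PE}_{\text{R-learner}}(\lambda)}\ \xrightarrow{\ p\ }\ 1-(1-\kappa_\epsilon)\frac{b}{\sinh b}.
$$
*The last limit tends to $\kappa$ as $\epsilon\downarrow0$.*

Hence the constant in Theorem 3.4 is sharp for every admissible choice of $q_1,\dots,q_L$ and $\nu$. The infima are taken after seeing the data, so no rule for selecting $\lambda$ avoids the loss. Table 1 lists some values.

| Candidate-set sizes | $\kappa$ |
|---|---|
| $1$ | $0$ |
| $2$ | $0.25$ |
| $5$ | $0.64$ |
| $2,3,4$ | $0.0625$ |
| $5,6,\dots,20$ | $0.04$ |
| $2,4,\dots,2^L$ | decreases to $0.083\ldots$ |

*Table 1: Worst-case fraction of $S$ left in the noise, for fixed candidate-set sizes.*

**Remark 4.1.** If $\nu\log n=o(p)$, no unrescaled forest improves asymptotically on a constant in (7), whatever its tuning. The argument is of the type used by O'Donnell and Servedio (2007). Take any tree with at most $n$ leaves and values in $[-1,1]$, and let $Q$ be the set of coordinates it reveals on input $X$. Then $E|Q|$ is the entropy of the leaf in bits, which is at most $\log_2n$. Also, $|E[\mu\mid\text{leaf}]|\le\frac12|\sum_{j\in Q}\theta_jX_j|$, and this sum is a stopped martingale. The inner product of the tree with $\mu$ is therefore at most $\frac12\|\theta\|_\infty\sqrt{\log_2n}$. Since $\|\theta\|_\infty^2\le2\nu/p$, every average $f$ of such trees satisfies $\|\mu-f\|^2\ge\operatorname{Var}\mu-o(1)$.

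## 5 Conclusion

For depth-limited forests with many independent covariates, and under the stated separation and nonsingularity conditions, we have determined how much noise the DIPW regression removes. Its advantage over the R-learner can be an arbitrarily large factor. Its worst-case shortfall is an explicit product determined by the candidate-set sizes. Within this regime, the results favor centering each forest and including forests with small $q$.

Dependent covariates and fully grown trees remain open. The same is true of forests that share a value of $q$ but differ in depth. Their leading terms are collinear, and a regression on them may extract higher-order terms that our expansion does not describe.

## Appendix

### A.1 Proof of Proposition 3.1

We write $\lesssim$ for inequality up to an absolute constant. Put $\gamma=q/p$ and

$$
\omega_j=\binom{p-j}{q-1}\Big/\binom{p-1}{q-1}=\prod_{i=1}^{q-1}\Big(1-\frac{j-1}{p-i}\Big)_+ .
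$$

In any ranking of the covariates, the one in position $j$ is the best of $q$ random candidates with probability $\gamma\omega_j$. Hence $\sum_j\omega_j^2\le\sum_j\omega_j=1/\gamma$.

Each factor in the product is at most $r_j$ and at least $r_j-(1-r_j)q/(p-q)$. Since $(q-1)r^{q-2}(1-r)\le1$ on $(0,1]$,

$$
\max_j|\omega_j-r_j^{q-1}|\le\frac q{p-q}\to0.\tag{A.1}
$$

We need three lemmas. Let $g=\sum_Jg_J$ denote the orthogonal Hoeffding decomposition of $g\in L_2$ over subsets $J$ of the covariates. For a set $V$ of covariates, let $\Pi_V$ be the projection that retains the components with $J\cap V\ne\emptyset$ and $|J\setminus V|\le1$.

**Lemma 1.** *Let $V$ be a random set with $P(J\subseteq V)\le h^{|J|}$ for all $J$, where $h\le1/2$. For fixed $g$, and for any random function $\phi$ in the range of $\Pi_V$,*
$$
E\|\Pi_Vg\|^2\le2h\|g\|^2,\qquad\|E\phi\|^2\le2h\,E\|\phi\|^2 .
$$

*Proof.* A singleton is retained with probability at most $h$. A larger set $J$ is retained with probability at most $|J|h^{|J|-1}\le2h$. This proves the first inequality. For the second, take $g=E\phi$ and apply the Cauchy–Schwarz inequality to $\|g\|^2=E\langle\phi,\Pi_Vg\rangle$. ∎

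Every node $A$ is a box, so the covariates remain independent conditional on $A$. Nodes of probability zero can be ignored. Write $\|\cdot\|_A$ for the conditional $L_2$ norm.

For a split $(j,z)$ of $A$, let $s^A_{j,z}(x)$ be the population mean of $Y$ in the child containing $x$, minus its mean in $A$. Define $\hat s^A_{j,z}$ in the same way from the bootstrap measure $P^*$, giving an empty child its parent's mean. Let $\hat g^A_{j,z}$ be the norm of $\hat s^A_{j,z}$ under $P^*(\cdot\mid A)$. The splitting rule maximizes $\hat g^A_{j,z}$.

**Lemma 2.** *There are $\epsilon_n\lesssim d\log(np)/n$ and an event $\mathcal G$, determined by the training sample and its resample, with $P(\mathcal G^c)\le n^{-2}$ and the following properties.*

*On $\mathcal G$, every possible node of depth at most $d$ satisfies*
$$
P(A)\,\big(E^*[Y\mid A]-E[Y\mid A]\big)^2\lesssim\epsilon_n.\tag{A.2}
$$
*Moreover, with $e_A^2=\min\{1,\epsilon_n/P(A)\}$, every split of a node of depth less than $d$ satisfies*
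$$
\|\hat s^A_{j,z}-s^A_{j,z}\|_A\lesssim e_A,\qquad\big|\hat g^A_{j,z}-\|s^A_{j,z}\|_A\big|\lesssim e_A,
$$
$$
\big|E_X[\hat s^A_{j,z}\mid A]\big|\lesssim e_A\big(\|s^A_{j,z}\|_A+e_A\big).
$$

*Proof.* We use the Vapnik–Chervonenkis relative deviation inequalities (Boucheron, Bousquet, and Lugosi 2005, Theorem 5.1). For a class of sets with shatter function $\mathcal S$, they imply that, with probability at least $1-\delta$, the empirical measure of $m$ observations satisfies
$$
\big|\sqrt{P_m}-\sqrt P\big|\le2\sqrt{\log(8\mathcal S(2m)/\delta)/m}
$$
uniformly over the class.

Take the sets $\{X\in A,\,Y>y\}$, where $A$ is an intersection of at most $d$ coordinate half-spaces. Here $n/2\le m\le n$ and $\mathcal S(2m)\le(2m+1)\{2p(2m+1)\}^d$. Apply the inequality to the sample and then, conditionally, to the resample. This gives an event $\mathcal G$ on which $|\sqrt{P^*}-\sqrt P|\le\sqrt{\epsilon_n}$ over the class.

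Integrating over $y$ shows that the deviations of $P^*(A)$ and $E^*[Y1_A]$ are $\lesssim\sqrt{\epsilon_nP(A)}+\epsilon_n$. If $P(A)\ge4\epsilon_n$, then $P^*(A)\ge P(A)/4$, and (A.2) follows. Otherwise (A.2) follows from $|Y|\le1$, whatever value in $[-1,1]$ is assigned to an undefined mean.

For the children $c=1,2$ of a split, let $\pi_c,\pi_c^*$ be their conditional probabilities under $P$ and $P^*$. Let $b_c,b_c^*$ be the values of the two stumps on them. The preceding bounds give
$$
\sqrt{\pi_c}\,|b_c^*-b_c|\lesssim e_A,\qquad|\sqrt{\pi_c^*}-\sqrt{\pi_c}|\lesssim e_A.
$$
As $|b_c^*|\le2$, the first two claims about the split follow. Finally, $\sum_c\pi_c^*b_c^*=0$, so
$$
\Big|\sum_c\pi_cb_c^*\Big|\le\sum_c|\pi_c-\pi_c^*||b_c^*|\lesssim e_A\sum_c(\sqrt{\pi_c^*}+e_A)|b_c^*|\lesssim e_A(\hat g^A_{j,z}+e_A).
$$
Together with the second claim, this gives the third. ∎

**Lemma 3.** *Let $(\tilde\omega_j)$ be a permutation of $(\omega_j)$. For arbitrary thresholds $z_j$, put $H=\sum_j\tilde\omega_js_{j,z_j}$ and $\operatorname{def}(H)=\sum_j\omega_j\Delta_j-\langle H,\mu\rangle$. Then, for $\delta\in(0,1)$,*
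$$
\Big\|H-\sum_j\omega_js_j\Big\|^2\le\frac{8\operatorname{def}(H)}{\delta}+2\Omega_n(\delta).
$$

*Proof.* Write $\operatorname{def}(H)=t_1+t_2$, where
$$
t_1=\sum_j(\omega_j-\tilde\omega_j)\Delta_j\ge0,\qquad t_2=\sum_j\tilde\omega_j(\Delta_j-\|s_{j,z_j}\|^2)\ge0 .
$$
Separate the indices according to whether $\|s_{j,z_j}\|^2\ge(1-\delta)\Delta_j$. Since $\|s_{j,z_j}-s_j\|^2\le4\Delta_j$,
$$
\sum_j\tilde\omega_j^2\|s_{j,z_j}-s_j\|^2\le4t_2/\delta+\sum_jD_j(\delta).
$$
If $q=1$, all weights equal one and the proof is complete.

If $q\ge2$, put $\pi_k=\omega_k-\omega_{k+1}$, with $\omega_{p+1}=0$. These numbers are nonnegative, sum to one, and are at most $(q-1)/(p-1)$. Let $J_k$ be the symmetric difference between $\{1,\dots,k\}$ and the set of indices that receive $\omega_1,\dots,\omega_k$ under the permutation. The two sets have equal size, so
$$
t_1=\sum_k\pi_k\sum_{j\in J_k}|\Delta_j-\Delta_k| .
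$$
Also, $|\tilde\omega_j-\omega_j|\le\sum_k\pi_k1\{j\in J_k\}\le1$. Separating the pairs $(j,k)$ according to whether $|\Delta_j-\Delta_k|\le\delta\Delta_j$ gives
$$
\sum_j(\tilde\omega_j-\omega_j)^2\Delta_j\le\frac{t_1}\delta+\sum_j\Delta_j\min\Big\{1,\frac{q-1}{p-1}N_j(\delta)\Big\}.
$$
The lemma follows by orthogonality across $j$. ∎

*Proof of Proposition 3.1.* Set $\eta^2=2^d\epsilon_n/\gamma$, which tends to zero by Assumption 3.1. Let $\hat f_\infty$ be the expectation of one tree given the training data.

*Step 1: Telescoping.* For fixed $x$, the law of a tree's prediction is unchanged if all nodes at the same depth share one candidate set. We use this version.

Let $t$ be uniform on $\{0,\dots,d-1\}$, and let $V$ be the union of the candidate sets at depths less than $t$. Given its size, which is at most $dq$, the set $V$ is uniform. Lemma 1 therefore applies for large $n$. The nodes at depth $t$ number at most $2^t$, and their indicators depend only on $x_V$.

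Below, $\sum_A$ runs over these nodes, and $E'$ averages over $t$, the candidate sets, and the resample. In particular,
$$
E'\sum_AP(A)e_A^2\le2^d\epsilon_n/d=\gamma\eta^2/d.\tag{A.3}
$$

At node $A$, let $z_j^A$ be the best empirical threshold of covariate $j$, and write $\hat s_j^A,s_j^A,\hat g_j^A$ for the quantities at that threshold. Let $\omega_j^A$ be the weight $\omega_k$ whose index $k$ is the rank of $\hat g_j^A$. A tree equals its root mean plus its increments at successive depths. Averaging over the candidate set at depth $t$ yields
$$
\frac{\hat f_\infty-\bar Y}{h}=E'\sum_A1_A\sum_j\omega_j^A\hat s_j^A .
$$
The integrand is bounded by $2/\gamma=o(n)$, so $\mathcal G^c$ contributes $o(1)$ in expected norm. In Steps 2–4, all integrands are multiplied by $1_{\mathcal G}$.

*Step 2: Sampling error.* Decompose $\hat s_j^A-s_j^A$ into its conditional mean on $A$ and a centered part. The centered parts are orthogonal across $j$ conditional on $A$. By Lemma 2, their weighted sum has squared conditional norm $\lesssim e_A^2/\gamma$. By (A.3), they contribute $O(\eta)$.

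The conditional means contribute $E'\phi$, where $\phi=\sum_A1_Ac_A$. Lemma 2 and Bessel's inequality $\sum_j\|s_j^A\|_A^2\le1$ give
$$
|c_A|\lesssim e_A\gamma^{-1/2}+e_A^2\gamma^{-1}\lesssim e_A/\gamma .
$$
By (A.3), the first bound shows that the constant part of $E'\phi$ is $O(\eta)$, and the second shows that $E'\|\phi\|^2\lesssim\eta^2/h$. The centered part of $\phi$ is a function of $x_V$ and lies in the range of $\Pi_V$. By Lemma 1, its average has norm $O(\eta)$. We may therefore replace $\hat s_j^A$ by $s_j^A$.

*Step 3: Removing the dependence on the node.* Components of $\mu$ with at least two coordinates outside $V$ have conditional mean zero given $(X_V,X_j)$. Thus, on $A$,
$$
s^A_{j,z}=1\{j\notin V\}\,s_{j,z}+\tilde s^A_{j,z},\tag{A.4}
$$
where $\tilde s^A_{j,z}$ is the corresponding stump of $\Pi_V\mu$ in $A$. Put $\rho_j^A=\sup_z\|\tilde s^A_{j,z}\|_A$. By Bessel's inequality and Lemma 1,
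$$
E'\sum_AP(A)\sum_j(\rho_j^A)^2\le E'\|\Pi_V\mu\|^2\le2h,\qquad E'\sum_{j\in V}\Delta_j\le h.\tag{A.5}
$$
Dropping the terms $\tilde s^A_{j,z}$ therefore costs $O(\sqrt h)$.

Next, the function
$$
\sum_A\big(1_A-P(A)\big)\sum_{j\notin V}\omega_j^As_{j,z_j^A}
$$
has norm at most two and lies in the range of $\Pi_V$. By Lemma 1, replacing $1_A$ by $P(A)$ costs $O(\sqrt h)$. By (A.5), so does restoring the terms with $j\in V$. Hence
$$
E\Big\|\frac{\hat f_\infty-\bar Y}{h}-\bar H\Big\|\to0,\qquad\bar H=E'\,1_{\mathcal G}\sum_AP(A)H_A,\qquad H_A=\sum_j\omega_j^As_{j,z_j^A}.\tag{A.6}
$$

*Step 4: The greedy choice.* By Lemma 2 and (A.4), uniformly in $z$,
$$
\big|\hat g^A_{j,z}-\|s_{j,z}\|\big|\lesssim e_A+\rho_j^A+1\{j\in V\}\sqrt{\Delta_j}.
$$
In the $\ell_2$ norm weighted by any permutation of $(\omega_j)$, this vector of errors is at most some $\zeta_A$ with
$$
\zeta_A^2\lesssim e_A^2/\gamma+\sum_j(\rho_j^A)^2+\sum_{j\in V}\Delta_j .
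$$
The triangle and rearrangement inequalities give
$$
\langle H_A,\mu\rangle^{1/2}\ge\Big(\sum_j\omega_j^A(\hat g_j^A)^2\Big)^{1/2}-\zeta_A\ge\Big(\sum_j\omega_j(\hat g_j^A)^2\Big)^{1/2}-\zeta_A\ge\Big(\sum_j\omega_j\Delta_j\Big)^{1/2}-2\zeta_A .
$$
Thus $\operatorname{def}(H_A)\le4\zeta_A$. By (A.3) and (A.5),
$$
E'\,1_{\mathcal G}\sum_AP(A)\operatorname{def}(H_A)=O(\eta+\sqrt h).\tag{A.7}
$$
Apply Lemma 3, and let $n\to\infty$ and then $\delta\downarrow0$. Together with (A.1) and $P(\mathcal G)\to1$, this gives $E\|\bar H-F_q\|\to0$.

*Step 5: Finitely many trees.* By (A.2), on $\mathcal G$ a tree is within squared distance $O(2^d\epsilon_n)=o(h)$ of its population leaf means. Those means differ from $EY$ by at most $\|\Pi_V\mu\|$ in norm, where $V$ is now the union of all $d$ candidate sets. Also, $E(\bar Y-EY)^2\le2/n=o(h)$. Hence $E\|\text{tree}-\bar Y\|^2=O(h)$ by Lemma 1, and
$$
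E\|\hat f-\hat f_\infty\|^2/h^2=O\big(1/(Mh)\big)\to0 .
$$
This completes the proof. ∎

### A.2 Proof of Proposition 3.2

Let $\hat u_i=W_i(Y_i-\hat B_i)-\tau(X_i)$, $\hat\xi=n^{-1}\sum_iX_i\hat u_i$, and $\xi=n^{-1}\sum_iX_iu_i$. By (4), $\|\hat\xi-\xi\|_\infty=o_p(\sqrt{\log p/n})$. Assumption 3.1 implies that $p\to\infty$ and $\log p=o(n)$. Comparing (2) at $\hat\beta$ and $\beta$ gives the usual basic inequality
$$
\tfrac12\mathrm{PE}(\lambda)+\lambda\|\hat\beta\|_1\le\hat\xi'(\hat\beta-\beta)+\lambda\|\beta\|_1.\tag{A.8}
$$

*(a)* Apart from its constant term, $c'\Phi(X_i)$ is a sum of independent, centered, uniformly bounded terms with bounded total variance. Bennett's bound on the moment generating function shows that $Ee^{|u_i|}$ is bounded. Since $E[u_i\mid X_i]=0$, for small $t$,
$$
Ee^{tX_{ij}u_i}\le\exp\{t^2C^2\sigma^2/2+O(|t|^3)\}.
$$
A Chernoff bound with $t\asymp\sqrt{\log p/n}$ and a union bound give
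$$
\|\hat\xi\|_\infty\le(C\sigma+\epsilon)\sqrt{2\log p/n}
$$
with probability tending to one. The claim follows from (A.8).

*(b)* Let $j_0$ be the nonzero coordinate of $\beta$, and put $\lambda_n=\sigma\sqrt{2\log p/n}$ and $\hat\Sigma=n^{-1}\sum_iX_iX_i'$. By part (a), Chebyshev's inequality, and Hoeffding's inequality, respectively,
$$
\|\hat\xi\|_\infty\le(1+o_p(1))\lambda_n,\qquad\hat\xi_{j_0}=o_p(\lambda_n),\qquad\varrho\equiv\max_{j\ne k}|\hat\Sigma_{jk}|=o_p(1).
$$
Fix $\epsilon\in(0,1/4)$. At $\lambda=(1+\epsilon)\lambda_n$, consider the vector whose only nonzero entry is $\beta_{j_0}+\hat\xi_{j_0}-\lambda\operatorname{sgn}\beta_{j_0}$, in position $j_0$. It satisfies the optimality conditions of (2) with probability tending to one. Its prediction error is $(1+\epsilon+o_p(1))^2\lambda_n^2$, which proves the upper bound.

For the lower bound, we first show that the number of $j$ with $|\hat\xi_j|\ge(1-\epsilon)\lambda_n$ diverges in probability. Since $\epsilon$ is arbitrary, it suffices to prove this for $\xi$. Given $(u_i)$, the scores of the $\lfloor p/\log p\rfloor$ irrelevant covariates are independent Rademacher sums. By uniform integrability, there is a constant $b$ such that $n^{-1}\sum_iu_i^21\{|u_i|\le b\}\ge(1-\epsilon)\sigma^2$ with probability tending to one.

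Kolmogorov's lower bound (Stout 1974, Theorem 5.2.2) applies to a sum of independent centered terms bounded by $b$, with total variance $s^2$. It states that the sum exceeds $xs$ with probability at least $e^{-(1+o(1))x^2/2}$ when $x\to\infty$ and $xb/s\to0$. The terms with $|u_i|>b$ have an independent, symmetric sum. Consequently, each of these scores exceeds $(1-\epsilon)\lambda_n$ with conditional probability at least $p^{-1+\epsilon-o(1)}$, which proves the claim.

Now put $v=\hat\Sigma(\hat\beta-\beta)$. The optimality conditions give $|v_j-\hat\xi_j|\le\lambda$, with equality when $\hat\beta_j\ne0$. For every set $J$,
$$
\mathrm{PE}(\lambda)\ge\sum_{j\in J}v_j^2\big/(1+|J|\varrho).
$$
The following statements hold simultaneously for all $\lambda$, with probability tending to one.

If $\lambda\le(1-2\epsilon)\lambda_n$, at least $\lceil2/\epsilon^2\rceil$ coordinates satisfy $|v_j|\ge\epsilon\lambda_n$. Hence $\mathrm{PE}(\lambda)\ge\lambda_n^2$.

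Suppose instead that $\lambda>(1-2\epsilon)\lambda_n$ and $\mathrm{PE}(\lambda)\le\lambda_n^2$. All three procedures satisfy $n^{-1}\sum_i\hat u_i^2\le36$, so (A.8) and the Cauchy–Schwarz inequality give $\|\hat\beta\|_1\le\|\beta\|_1+12$. Therefore
$$
|\hat\beta_{j_0}-\beta_{j_0}|\le|v_{j_0}|+\varrho\|\hat\beta\|_1=o_p(1).
$$
It follows that $\hat\beta_{j_0}\ne0$, and so
$$
\mathrm{PE}(\lambda)\ge v_{j_0}^2\ge(\lambda-|\hat\xi_{j_0}|)^2\ge(1-3\epsilon)^2\lambda_n^2 .
$$
Letting $\epsilon\downarrow0$ completes the proof. ∎

### A.3 Proof of Theorem 3.3

We adapt the cross-fitting argument of Guan et al. (2025) to the rescaled forests. Let $G_k$ be the vector with entries $1$ and $(\hat f_{k,l}-\bar Y_{-k})/h_l$, $l=1,\dots,L$. By Proposition 3.1, each entry of $G_k-\Phi$ has norm $o_p(1)$.

If $g$ is constructed outside $I_k$, the maximal inequality for Rademacher sums gives
$$
E\Big[\Big\|\frac1n\sum_{i\in I_k}X_iW_ig(X_i)\Big\|_\infty\ \Big|\ g\Big]\le2C\|g\|\sqrt{\frac{2\log2p}{n}} .
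$$
Apply this to the entries of $G_k-\Phi$ and of $\Phi$. It follows that (4) holds whenever
$$
\hat B_i=\hat c_k'G_k(X_i)\ \text{ for }i\in I_k,\qquad\hat c_k-c=o_p(1)\ \text{ for every }k.\tag{A.9}
$$

*(a)* The entries of $\Phi$ have bounded fourth moments. Moreover, $n^{-1}\sum_{i\in I_k}|G_k(X_i)-\Phi(X_i)|^2=o_p(1)$ by the conditional Markov inequality. The normal equations therefore differ from their population versions by $o_p(1)$. By Assumption 3.3, (A.9) holds with $c=E[\Phi\Phi']^{-1}E[\Phi Y]$. Formula (1) gives $\sigma^2=\sigma_0^2-4R$.

*(b)* The only nonzero entries of $\hat c_k$ are $\bar Y_{-k}$ and $h_l$. Thus (A.9) holds with $c=(EY,0,\dots,0)'$.

*(c)* If $\sqrt n\min_lh_l\to\infty$, replacing $\bar Y_{-k}$ by $EY$ changes $G_k$ by $o_p(1)$. The proof of (a) then applies.

Now let $L=1$ and $\sqrt n\,h\to0$. Let $\bar Y_n$ be the full-sample mean, and put $Z_k=\sqrt n(\bar Y_{-k}-\bar Y_n)$. Up to an affine transformation common to all folds, the regressor in fold $k$ is
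$$
Z_k+\sqrt n\,h\,G_{k,1}(X_i),
$$
where $G_{k,1}$ is the nonconstant entry of $G_k$. We have $Z_k=O_p(1)$ and $\sum_kZ_k=0$.

By Assumption 3.3, $\operatorname{Var}Y\ge\|F_q\|^2$ is bounded away from zero. The central limit theorem for $Z_1-Z_2$ then shows that the sample variance of the regressor has reciprocal $O_p(1)$. Its sample covariance with $Y$ is $O_p(n^{-1/2})+O_p(\sqrt n\,h)=o_p(1)$. The fitted slope is therefore $o_p(1)$, and (A.9) holds with $c=(EY,0)'$. ∎

### A.4 Proof of Theorem 3.4 and Remark 3.1

**Lemma 4.** *For $0\le a_1<\dots<a_L$, there is a function $\psi(v)=1-\sum_lc_lv^{a_l}$, with coefficients continuous in $(a_1,\dots,a_L)$, such that*
$$
\int_y^1\psi(v)^2\,dv\le(1-y)\prod_{l=1}^L\Big(\frac{a_l}{1+a_l}\Big)^2\qquad\text{for all }y\in[0,1].
$$

*Proof.* For $a>0$ and a continuous function $g$ on $(0,1]$, define
$$
G(v)=v^a\int_v^1g(t)\,t^{-a-1}\,dt,\qquad\mathcal H_ag=g-(2a+1)G .
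$$
Since $vG'=aG-g$, we have $(\mathcal H_ag)^2-g^2=(2a+1)(vG^2)'$. As $G(1)=0$, for $y>0$,
$$
\int_y^1(\mathcal H_ag)^2=\int_y^1g^2-(2a+1)\,y\,G(y)^2\le\int_y^1g^2.\tag{A.10}
$$
For an exponent $s\ne a$, direct integration gives
$$
\mathcal H_av^s=\frac{s+a+1}{s-a}\,v^s-\frac{2a+1}{s-a}\,v^a .
$$
In particular, $\mathcal H_a$ multiplies the constant term by $-(1+a)/a$. Set
$$
\psi_1=1-\frac{2a_1+1}{a_1+1}v^{a_1},\qquad\psi_l=-\frac{a_l}{1+a_l}\mathcal H_{a_l}\psi_{l-1}\quad(l\ge2).
$$
If $a_1>0$, then $\psi_1$ arises from $\psi_0=1$ by the same recursion. If $a_1=0$, then $\psi_1$ vanishes identically. In either case, $\psi=\psi_L$ has the required form and continuous coefficients. Iterating (A.10) gives the inequality, and the case $y=0$ follows by continuity. ∎

*Proof of Theorem 3.4.* Apply Lemma 4 with the exponents $(q_l-1)/\nu$. By (6), the coefficients are bounded and the product tends to $\kappa$. The function $\psi(r^\nu)=1-\sum_lc_lr^{q_l-1}$ is therefore bounded and has Lipschitz constant $O(q_L)=o(p)$ in $r$. Hence there is a sequence $\kappa_n\to\kappa$ such that, for every $k$,
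$$
\sum_{j\le k}w_j\psi(r_j^\nu)^2\le\int_{r_{k+1}^\nu}^1\psi^2+O(q_L/p)\sum_{j\le k}w_j\le\kappa_n\sum_{j\le k}w_j .
$$
Because $\Delta_j/w_j$ is nonincreasing, $(\Delta_j)$ is a nonnegative combination of the sequences $(w_j1\{j\le k\})$. Thus
$$
\sum_j\Delta_j\psi(r_j^\nu)^2\le\kappa_nS,\tag{A.11}
$$
and (5) gives the result. For $\nu=1$, we have $w_j=1/p$ and $a_l=q_l-1$. ∎

*Proof of Remark 3.1.* Equations (A.6) and (A.7) and Step 5 do not use Assumption 3.2. By the rearrangement inequality, $\|H_A\|^2\le\sum_j\omega_j^2\Delta_j$, and the same bound holds for $\|\bar H\|^2$. By (A.7), $\langle\bar H,\mu\rangle\ge\sum_j\omega_j\Delta_j-o_p(1)$. With $c=(2q-1)/q$, we obtain
$$
\|\mu-EY-c\bar H\|^2\le\operatorname{Var}\mu-S+\sum_j\Delta_j(1-c\omega_j)^2+o_p(1).
$$
Now use (A.1) and (A.11) with $L=\nu=1$. ∎

### A.5 Proof of Theorem 4.1

Assumptions 2.1 and 2.2 and Condition E hold by construction. Write $v_j=r_j^\nu$. We have $\mu(x)=\frac12\sin(\theta'x)$ and
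$$
E[\mu(X)X_j]=\tfrac12\tan\theta_j\prod_k\cos\theta_k .
$$
Hence $\Delta_j$ is proportional to $w_j(1+\epsilon v_j)1\{j\le p'\}$. Since $\nu\ge1$, the weights $w_j$ are nonincreasing. Both $\Delta_j$ and $\Delta_j/w_j$ are therefore nonincreasing.

Because $\max_jw_j\le\nu/p\to0$ and $v_{p'+1}\to0$, we have $\max_j\theta_j\to0$ and $\sum_j\theta_j^2\to b$. Consequently,
$$
S\to\tfrac14be^{-b},\qquad\operatorname{Var}\mu=\tfrac18\Big(1-\prod_j\cos2\theta_j\Big)\to\tfrac18(1-e^{-2b}),
$$
so that $S/\operatorname{Var}\mu\to b/\sinh b$.

We next verify Assumption 3.2. The covariates are binary, so $D_j(\delta)=0$. Put $\delta'=2\delta/\epsilon$, and take $\delta$ small enough that $\delta'<1$. Suppose that $j\le p'$ and $|\Delta_k-\Delta_j|\le\delta\Delta_j$. Then $k\le p'$. The ratios $w_k/w_j$ and $(1+\epsilon v_k)/(1+\epsilon v_j)$ lie on the same side of one, so $|v_k-v_j|\le\delta'$.

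If $v_j\ge2\sqrt{\delta'}$, the mean value theorem for $v\mapsto v^{1/\nu}$ gives $|r_k-r_j|\le\sqrt{\delta'}/\nu$. Hence $N_j(\delta)\le1+2p\sqrt{\delta'}/\nu$. The remaining indices carry total gain $O(\sqrt{\delta'})$. By (6), $\limsup_n\Omega_n(\delta)=O(\sqrt{\delta'})$, as required.

The probability measure that places mass $\Delta_j/S$ at $v_j$ converges weakly to the density $(1+\epsilon v)/(1+\epsilon/2)$ on $[0,1]$. The functions $v^{(q_l-1)/\nu}$ are bounded by one and converge to $v^{a_l}$ uniformly on compact subsets of $(0,1]$. The Gram matrix of the $F_{q_l}$, divided by $S$, therefore converges to that of the distinct powers $v^{a_l}$ under this density. The limit is positive definite, and the $F_{q_l}$ are centered. This proves Assumption 3.3. The same convergence and (5) give
$$
\frac{S-R}{S}\to\kappa_\epsilon=\min_c\int_0^1\Big(1-\sum_lc_lv^{a_l}\Big)^2\frac{1+\epsilon v}{1+\epsilon/2}\,dv .
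$$

The Müntz distance formula (Borwein and Erdélyi 1995, Section 4.2) states that, for distinct $a_l\ge0$,
$$
\min_c\int_0^1\Big(1-\sum_lc_lv^{a_l}\Big)^2dv=\prod_l\Big(\frac{a_l}{1+a_l}\Big)^2=\kappa .
$$
Hence $\kappa_\epsilon\ge\kappa/(1+\epsilon)$. Theorem 3.4 gives $\kappa_\epsilon\le\kappa$.

Finally, $\sigma_0^2=4\operatorname{Var}\mu$ in this experiment. By Theorem 3.3, centered DIPW and the R-learner have noise levels $4(\operatorname{Var}\mu-R)$ and $4\operatorname{Var}\mu$. Both are bounded away from zero, because $R\le S$ and $b<\sinh b$. By Proposition 3.2(b), the ratio of their optimally tuned errors is $1-R/\operatorname{Var}\mu+o_p(1)$, which converges to $1-(1-\kappa_\epsilon)\,b/\sinh b$. ∎
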